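# Hyperparameter Deception Can Be Stopped with $K+\log t$ Trials, and No Fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who chooses the search distribution, and reruns hyperparameter optimization (HPO) until it likes the outcome, can control what we conclude. Cooper, Lu, Forde and De Sa defend any $K$-trial reasoner against an adversary with budget $t$, provided that the allowable distributions are within Rényi-$\infty$ divergence $\gamma$. Their guarantee costs $\sqrt{tKe^{\gamma K}}$ training trials. We obtain the same guarantee from $O_\gamma(K+\log t)$ trials, with a defense that reaches every conclusion at least as often as theirs. This order is optimal, and no reanalysis of the original defense can attain it. When $K=o(\log t)$, the optimal cost is $(1+o(1))\log t/\log(1+e^{-\gamma})$. We also determine the trade-off between the number of trials and how skeptical the defense is, up to absolute constants when $\gamma\ge1$.

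## 1 Introduction

An empirical claim in machine learning is usually produced in two steps. We first pay to train models under several hyperparameter (HP) settings, often by random search [3]. We then read the results and decide what they show. The first step is expensive, and the second is comparatively cheap.

The decision can depend on how the search was configured. Careful studies of the same optimizers have disagreed for this reason [4, 5]. Cooper et al. [1] call the problem *hyperparameter deception*. They model it by a demon who selects configurations and seeds and hides unwanted runs. A way of drawing conclusions is *$t$-non-deceptive* if there is no claim $p$ such that the demon can force $p$, and can also force $\neg p$, in expected time $t$.

Their main theorem defends a naive reasoner that reads $K$ trials. The defense runs $R$ disjoint blocks of $K$ trials and keeps the conclusions shared by all blocks. If the search distributions are within Rényi-$\infty$ divergence $\gamma$, then $R\ge\sqrt{te^{\gamma K}/K}$ suffices. The defense reappears in [2], and we know of no later improvement. How much of this training is necessary?

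**We show that the blocks can share their trials, so that the cost of a defense is additive in $K$ and $\log t$.** Specifically, we:

- Define the power of a defense, so that a defense cannot become cheap by concluding less (Section 3).
- Prove two inequalities about logs that support opposite conclusions (Section 4).
- Construct a defense that is as powerful as that of [1] and needs only $O_\gamma(K+\log t)$ trials, and prove matching lower bounds (Section 5).

## 2 Preliminaries: Problem Intuition and Prior Defenses

A trial produces a *record* (its HPs and measurements) in a standard Borel space $\mathcal Z$. Each allowable search distribution induces a law on records. A family of such laws is **$\gamma$-bounded** if $\mu\le e^\gamma\nu$ for all members $\mu,\nu$. The hypothesis of [1] implies this condition, because training cannot increase Rényi divergence. Throughout, $\gamma>0$, logarithms are natural, and

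$$q=\frac1{1+e^\gamma},\qquad \tau=1-2q=\tanh(\gamma/2).$$

As in [1], a reasoner must output a *consistent Type 1* set of formulas. Such a set contains the tautologies, is closed under modus ponens, and never contains both $p$ and $\neg p$. The naive reasoner $\mathcal F_{\rm n}$ maps a *block* $z\in\mathcal Z^K$ to such a set. We write $A_p=\{z:p\in\mathcal F_{\rm n}(z)\}$ and assume this set is measurable. Consistency gives $A_p\cap A_{\neg p}=\emptyset$.

The demon may adaptively run searches with allowable distributions, erase logs, and stop. The formula $\Diamond_t\mathcal Bp$ says that some strategy of expected time at most $t$ makes us conclude $p$ with probability one. A defense is **$t$-non-deceptive** if

$$\neg(\Diamond_t\mathcal Bp\wedge\Diamond_t\mathcal B\neg p)\quad\text{for every }p.$$

We adopt the conventions used in the proof in [1]. The demon starts without logs, each trial costs one unit of time, and each run receives fresh randomness. Reasoners read the trial records, but not a description of the search distribution.

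**An example showing why disjoint blocks are expensive.** Let records be bits, and allow the two laws $\mu=\mathrm{Ber}(q)$ and $\nu=\mathrm{Ber}(1-q)$. For $a\in\{0,1\}^K$, let $\mathrm{maj}(a)$ be the majority bit, with ties going to $a_1$. The *majority reasoner* concludes $p$ if $\mathrm{maj}(a)=0$, and $\neg p$ otherwise.

Write $|a|$ for the number of ones, $\bar a$ for the bitwise complement, and $\pi(a)=q^{|a|}(1-q)^{K-|a|}$. A block goes against the demon's chosen side with probability

$$\beta=\sum_{\mathrm{maj}(a)=1}\pi(a)=\frac12\sum_a\min\{\pi(a),\pi(\bar a)\}.\tag{1}$$

Since $2\sqrt{q(1-q)}=1/\cosh(\gamma/2)$, we have

$$\frac{e^{-\gamma/2}}{2(K+1)}\cosh(\gamma/2)^{-K}\le\beta\le\frac12\cosh(\gamma/2)^{-K}.\tag{2}$$

For the upper bound, replace each minimum by the geometric mean. For the lower bound, keep only the terms with $|a|=\lceil K/2\rceil$, of which there are at least $2^K/(K+1)$.

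A dissenting block is therefore exponentially rare, and the defense of [1] must train exponentially many blocks to find one. Yet a log of about $K/q$ trials typically contains enough ones to assemble a dissenting block. Our task is to make this observation work for an arbitrary reasoner.

**Earlier uses of shared samples.** Aggregating over subsamples is the idea behind bagging [6], which is known to give stability [7] and robustness to poisoning [8]. Qian et al. [9] prove tail bounds of the form $\exp(-\Omega(N/K))$ for majority votes over $K$-subsamples of $N$ points. In differential privacy, Steinke and Steinke [10] replace the disjoint blocks of sample-and-aggregate [11] by overlapping ones, trading samples for evaluations. Theirs is the closest trade-off to ours that we know. The experiments in [1] also use subsampling, but their theorem does not cover that variant. We claim no novelty for subsampling itself. What is new is its guarantee against the demon, and its optimality.

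## 3 The Power of a Defense

A reasoner that concludes only tautologies cannot be deceived and needs no trials. To compare costs fairly, we must fix how much a defense concludes.

**Definition 1.** An **$N$-trial defense** is a reasoner that reads one log. The log contains $N$ records and auxiliary random numbers $\omega$, which are generated during the run, have a fixed law, and are independent of the records. On any other set of logs, the defense concludes only tautologies. We write $a_\rho(p)$ for the probability that it concludes $p$ from a run with record law $\rho$.

**Informally**, we require a defense to reach each conclusion as often as the defense of [1] does, whatever the learning task. **Formally**,

**Definition 2.** A defense is **$R$-powerful** if $a_\rho(p)\ge\rho^K(A_p)^R$ for every law $\rho$ on $\mathcal Z$ and every formula $p$.

The defense with $R$ disjoint blocks satisfies this with equality. A smaller $R$ means less skepticism.

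**Definition 3.** The **deception probability** of a defense is
$$\delta=\sup_{p,\mu,\nu}\min\{a_\mu(p),a_\nu(\neg p)\},$$
where $\mu,\nu$ range over the allowable laws.

**Lemma 1.** *An $N$-trial defense is $t$-non-deceptive if $\delta<N/t$, and is not if $\delta>N/t$.*

*Proof.* This is the restart argument of [1]. If $p$ or $\neg p$ is a tautology, the other is never concluded. Otherwise, a strategy that forces $p$ must at some point produce an $N$-trial log that yields $p$. Let $S$ count its $N$-trial runs, and let $a=\sup_\mu a_\mu(p)$. Each run is fresh, so
$$1\le\sum_{i\ge1}a\,\mathbb P(S\ge i)=a\,\mathbb ES\le at/N.$$
The same holds for $\neg p$, so deception implies $\delta\ge N/t$. Conversely, rerunning under $\mu$ until success, and erasing the failures, forces $p$ in expected time $N/a_\mu(p)$. The same applies to $\neg p$ under $\nu$. ∎

## 4 Tools for Reasoning about Shared Trials

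**Why not concentration?** The fraction of dissenting blocks in a log is a U-statistic. Its mean can be as small as $\beta$, and standard multiplicative tail bounds then require $N\gtrsim K/\beta$. The obstacle is real: a reasoner might dissent from $p$ only when it sees one very rare record. Deception, however, requires both $p$ and $\neg p$ to be attainable. We therefore bound the two sides together.

### 4.1 Expressing the demon's choice using hidden labels

We use the reduction to randomized response of Kairouz, Oh and Viswanath [12]. For a $\gamma$-bounded pair $\mu,\nu$, both
$$P_0=\frac{(1-q)\mu-q\nu}{\tau}\quad\text{and}\quad P_1=\frac{(1-q)\nu-q\mu}{\tau}$$
are probability measures, and

$$\mu=(1-q)P_0+qP_1,\qquad \nu=qP_0+(1-q)P_1.\tag{3}$$

So we may generate a record by first drawing a hidden *label*, and then drawing from $P_0$ or $P_1$. The choice between $\mu$ and $\nu$ affects only the label. This gives an exact analysis of the original defense.

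**Proposition 1.** *With $R$ disjoint blocks and a $\gamma$-bounded family, $\delta\le(1-\beta)^R$. In the example of Section 2, every $R$-powerful $N$-trial defense has $\delta\ge(1-\beta)^R$. If such a defense is $t$-non-deceptive, then*

$$R\ge\frac{\log(t/N)}{2\beta}.\tag{4}$$

*Proof.* Let $v_a$ be the probability of $A_p$ given the labels $a$. Then
$$\mu^K(A_p)+\nu^K(A_{\neg p})\le\sum_a\big[\pi(a)v_a+\pi(\bar a)(1-v_a)\big]\le\sum_a\max\{\pi(a),\pi(\bar a)\}=2-2\beta.$$
So one of the two probabilities is at most $1-\beta$. In the example, both equal $1-\beta$. Finally, (4) follows from Lemma 1 and $1-\beta\ge e^{-2\beta}$. ∎

An intermediate inequality in the proof in [1] already implies that $R=O(e^{\gamma K}\log t)$ suffices, although it is not stated there. Proposition 1 shows how far such a reanalysis can go. By (2) and (4), disjoint blocks cost exponentially many trials in $K$, unless a single run uses more than half of the demon's budget.

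### 4.2 Bounding the chance that dissent is rare on both sides

For $B\subseteq\mathcal Z^K$ and $x\in\mathcal Z^N$, let $U_B(x)$ be the fraction of ordered $K$-tuples $I$ of distinct indices with $x_I\in B$. **Informally**, if every block dissents from at least one side, then the demon cannot make dissent much rarer than $\beta$ on both sides. **Formally**,

**Lemma 2.** *Let $\mu,\nu$ be $\gamma$-bounded, and let $B\cup B'=\mathcal Z^K$. Let $0<\eta\le1$, $N\ge4K/(q\eta)$ and $\theta=\beta e^{-\eta K}$. Then*
$$\min\{\mu^N(U_B<\theta),\ \nu^N(U_{B'}<\theta)\}\le3\exp(-q\eta^2N/192).$$

The exponent contains neither a factor $\beta$ nor a factor $1/K$. This is the source of our savings.

### 4.3 Bounding the chance that dissent is absent on both sides

For the exact leading constant we need a sharper exponent. The *Hellinger affinity* of $\mu$ and $\nu$ is $\int\sqrt{d\mu\,d\nu}$. By (3) and Cauchy–Schwarz, a $\gamma$-bounded pair has affinity at least $2\sqrt{q(1-q)}=1/\cosh(\gamma/2)$.

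**Lemma 3.** *Let $\mu,\nu$ have affinity at least $1/\cosh(\gamma/2)$. Suppose $E,F\subseteq\mathcal Z^N$, and every $x\in E$ and $y\in F$ agree in fewer than $K$ coordinates. Then*
$$\sqrt{\mu^N(E)\,\nu^N(F)}\le(1+e^{-\gamma})^{-N}\sum_{k<K}\binom Nk.$$

For $\mu=\nu$, bounds of this kind follow from Talagrand's concentration inequalities for Hamming distance [13]. We prove Lemmas 2 and 3 in Appendix A.

## 5 Constructing an Optimal Defense

**Definition 4.** For $N\ge K$, the **$(K,R,N)$-resampled defense** runs $N$ trials $X=(X_1,\dots,X_N)$. As part of the run, it draws $R$ independent, uniformly random ordered $K$-tuples $I_1,\dots,I_R$, each with distinct indices. It concludes
$$\mathcal F_*=\mathcal F_{\rm n}(X_{I_1})\cap\dots\cap\mathcal F_{\rm n}(X_{I_R}).$$

An intersection of consistent Type 1 sets is again such a set, so $\mathcal F_*$ obeys the belief axioms. It is also $R$-powerful, because Jensen's inequality gives
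$$a_\rho(p)=\mathbb E\big[U_{A_p}(X)^R\big]\ge\big(\mathbb E\,U_{A_p}(X)\big)^R=\rho^K(A_p)^R.$$

**Replacing the original defense.** We first keep the hypothesis and the value of $R$ used in [1].

**Theorem 1.** *Fix $\gamma>0$ and $0<\varepsilon<1$. Let $t\ge1$ and $R\ge\sqrt{te^{\gamma K}/K}$.*

*(a) For every naive reasoner and every $\gamma$-bounded family, the resampled defense is $t$-non-deceptive whenever $N\ge C_\gamma(K+\log t)$. The constant $C_\gamma$ depends only on $\gamma$.*

*(b) If $t\to\infty$ and $K=o(\log t)$, then for all large $t$ it suffices to take*
$$N=\left\lceil\frac{(1+\varepsilon)\log t}{\log(1+e^{-\gamma})}\right\rceil.$$
*This part requires only that the allowable laws have pairwise affinity at least $1/\cosh(\gamma/2)$.*

*(c) For all large $t$, no $R$-powerful defense with $N\le(1-\varepsilon)\log t/\log(1+e^{-\gamma})$ is $t$-non-deceptive in the example of Section 2.*

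Part (b) covers search distributions with different supports, whose Rényi-$\infty$ divergence is infinite.

**Choosing how skeptical to be.** The value of $R$ in [1] is larger than necessary. Lowering it lets us conclude more, and our second theorem gives the price in trials.

**Theorem 2.** *Let $t\ge e^2$, and suppose that $\Delta=\log(R\beta/\log t)\ge3$. Put*
$$\eta=\min\Big\{1,\frac\Delta K\Big\},\qquad \Phi=e^\gamma\Big(\frac K\eta+\frac{\log t}{\eta^2}\Big).$$

*(a) For every naive reasoner and every $\gamma$-bounded family, the resampled defense is $t$-non-deceptive whenever $N\ge5000\,\Phi$.*

*(b) There is a naive reasoner such that every $R$-powerful defense that is $t$-non-deceptive for all $\gamma$-bounded families has*
$$N\ge\min\{\sqrt t,\ \tau^2\Phi/128\}.$$

The proofs of both theorems are in Appendix B. Some cap like $\sqrt t$ is needed in (b), because every defense with $N>t$ is trivially non-deceptive. Below the cap, (4) forces $R\ge\log t/(4\beta)$. The condition $\Delta\ge3$ therefore omits only a constant-factor range of feasible $R$.

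The table summarizes the costs for fixed $\gamma$ and below the cap.

| Defense | Blocks $R$ | Training trials $N$ |
|---|---|---|
| Disjoint, as analyzed in [1] | $\sqrt{te^{\gamma K}/K}$ | $\sqrt{tKe^{\gamma K}}$ |
| Disjoint, analyzed exactly | $\Theta(\beta^{-1}\log t)$ | $\Theta(K\beta^{-1}\log t)$ |
| Resampled, least skeptical | $\lceil e^3\beta^{-1}\log t\rceil$ | $\Theta(K^2\log t)$ |
| Resampled, original power | $\sqrt{te^{\gamma K}/K}$ | $\Theta(K+\log t)$ |

## 6 Conclusion and Practical Takeaways

For fixed $\gamma$, defending a $K$-trial reasoner requires only a constant multiple of its own trials, plus a number logarithmic in the demon's budget. This suggests the following:

- **Share trials between blocks.** Doing so never lowers the probability of reaching a conclusion, and it removes the exponential training cost.
- **Budget blocks and trials separately.** Like [1], we count training time only. Our defense still makes $R$ calls to the naive reasoner, and by (4) this number is exponential in $K$ in the worst case.
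- **Draw the blocks inside the logged run.** The guarantee assumes that the experimenter cannot choose them by hand.

Our results are theoretical, and we have not optimized the absolute constants. The bounds in Theorem 2 differ by a factor of order $\tau^{-2}$, which grows as $\gamma\to0$. The lower bounds do not address defenses that read the search density, for example in order to reweight trials.

## A Section 4 Appendix: Proving the Two Inequalities

### A.1 Background

The appendices use three standard results, for which see [15].

- **Chernoff bounds.** If $Y$ is binomial with mean $m$, then $\mathbb P(|Y-m|>\varepsilon m)\le2e^{-\varepsilon^2m/3}$ for $0<\varepsilon\le1$. Also, $\mathbb P(Y\le m-d)\le e^{-d^2/(2m)}$ for $d>0$.
- **Marton's inequality [14].** Let $\Pi$ be a product law on $m$ coordinates, and let $P$ be any law on the same space. Some coupling of $P$ and $\Pi$ has expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(P\|\Pi)/2}$.
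- **Efron–Stein inequality.** Suppose a function of $M$ independent variables changes by at most $c$ when one variable changes. Then its variance is at most $Mc^2/4$.

### A.2 Proof of Lemma 2

Put $\varepsilon=\eta/4\le1/4$ and $\ell=q\varepsilon^2N/12=q\eta^2N/192$. The hypothesis on $N$ reads $K\le\varepsilon qN$. Let $E=\{U_B<\theta\}$ and $F=\{U_{B'}<\theta\}$. Suppose for contradiction that both $\mu^N(E)$ and $\nu^N(F)$ exceed $3e^{-\ell}$.

**Fixing the labels.** Generate $X\sim\mu^N$ using (3). The number of labels equal to 1 lies in $(1\pm\varepsilon)qN$, except with probability at most $2e^{-\ell}$. So some label vector $b$ with a count in this range satisfies $\mathbb P(X\in E\mid b)>e^{-\ell}$. Since $q\le1-q$, its two label classes have sizes

$$N_1\ge(1-\varepsilon)qN,\qquad N_0\ge(1-\varepsilon)(1-q)N.\tag{5}$$

Let $\tilde X$ have the law of $X$ conditioned on $b$ and on $E$. Define $b'$ and $\tilde Y$ in the same way from $\nu$ and $F$. They satisfy (5) with the two labels exchanged.

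For $a\in\{0,1\}^K$, let $u_a$ be the probability that $\tilde X_I\in B$, where $I$ is an independent uniform tuple of distinct indices with label pattern $b_I=a$. Define $u'_a$ likewise from $\tilde Y$, $b'$ and $B'$.

**Comparing blocks with the same pattern.** All four label classes have at least $n=\lceil(1-\varepsilon)qN\rceil$ members. Note that $n\ge3qN/4$ and $K\le n/3$. Let $W$ list the first $n$ records of $\tilde X$ with label 0, followed by the first $n$ with label 1. Define $W'$ likewise from $\tilde Y$.

Both $W$ and $W'$ have density at most $e^\ell$ with respect to $P_0^n\otimes P_1^n$. Apply Marton's inequality to each, and glue the two couplings along this common product law. The Hamming distance $d$ between $W$ and $W'$ then satisfies $\mathbb Ed\le2\sqrt{n\ell}$. Hence
$$\frac{\mathbb Ed}{n-K}\le3\sqrt{\ell/n}\le\varepsilon.$$

Fix $a$. Independently of $(W,W')$, choose a uniform tuple $J$ of distinct positions with pattern $a$ among these $2n$ positions. The sets $E$ and $F$ are symmetric, so the laws of $\tilde X$ and $\tilde Y$ are invariant under permutations within label classes. Therefore
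$$\mathbb P(W_J\in B)=u_a,\qquad \mathbb P(W'_J\in B')=u'_a.$$

Reveal $J$ one entry at a time. Each entry is uniform over at least $n-K$ positions, and $W$ and $W'$ differ in at most $d$ of them. If $W_J=W'_J$, this common block lies in $B$ or in $B'$. By Jensen's inequality,

$$u_a+u'_a\ge\mathbb P(W_J=W'_J)\ge\mathbb E\Big(1-\frac d{n-K}\Big)_+^K\ge(1-\varepsilon)^K.\tag{6}$$

**Summing over patterns.** By (5) and $K\le\varepsilon qN$, a uniform tuple of $K$ distinct indices in $[N]$ has pattern $a$ under $b$ with probability at least
$$\prod_{i=1}^K\frac{N_{a_i}-K}N\ge(1-2\varepsilon)^K\pi(a).$$
Under $b'$, the corresponding bound is $(1-2\varepsilon)^K\pi(\bar a)$. Using (1) and (6),
$$\mathbb EU_B(\tilde X)+\mathbb EU_{B'}(\tilde Y)\ge(1-2\varepsilon)^K\sum_a\min\{\pi(a),\pi(\bar a)\}(u_a+u'_a)\ge2\beta\big[(1-2\varepsilon)(1-\varepsilon)\big]^K.$$

On $[0,1/4]$ we have $(1-2\varepsilon)(1-\varepsilon)\ge e^{-4\varepsilon}$, by concavity of the logarithm and because $3/8>1/e$. So the sum above is at least $2\theta$. But $\tilde X\in E$ and $\tilde Y\in F$, so it is less than $2\theta$, a contradiction. ∎

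### A.3 Proof of Lemma 3

Let $f,g\in L^2(\mu+\nu)$ be the square roots of the densities of $\mu$ and $\nu$. They are unit vectors. Write $\langle f,g\rangle=2w$, where $w=\sqrt{s(1-s)}$ and $s\in[q,1/2]$. Define operators
$$Th=\langle g,h\rangle f,\qquad S=T-w\,\mathrm{Id}.$$

We claim that $\|S\|\le1-s$. If $f=g$, then $s=w=1/2$ and $T$ is an orthogonal projection, so the claim holds. Otherwise, the span of $f$ and $g$ has an orthonormal basis in which $f=(\sqrt{1-s},\sqrt s)$ and $g=(\sqrt s,\sqrt{1-s})$. On this span,
$$S=\begin{pmatrix}0&1-s\\ s&0\end{pmatrix}.$$
On its orthogonal complement, $S=-w\,\mathrm{Id}$. Since $s\le w\le1-s$, the claim follows.

Let $\psi=\mathbf 1_Ef^{\otimes N}$ and $\psi'=\mathbf 1_Fg^{\otimes N}$. Expanding $T=w\,\mathrm{Id}+S$ in every coordinate gives
$$\mu^N(E)\,\nu^N(F)=\langle\psi,T^{\otimes N}\psi'\rangle=\sum_{I\subseteq[N]}w^{|I|}\big\langle\psi,(\mathrm{Id}^{\otimes I}\otimes S^{\otimes I^c})\psi'\big\rangle.$$

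If $|I|\ge K$, then for every value of $x_I$, one of the sections $\psi(x_I,\cdot)$ and $\psi'(x_I,\cdot)$ is identically zero. Such terms vanish. Each remaining term is at most
$$(1-s)^N\|\psi\|\,\|\psi'\|\le(1-q)^N\sqrt{\mu^N(E)\,\nu^N(F)}.$$
The lemma follows because $1-q=(1+e^{-\gamma})^{-1}$. ∎

## B Section 5 Appendix: Proving the Defense and Its Optimality

Throughout this appendix, $L=\log t$.

### B.1 Upper bounds

**Proof of Theorem 2(a).** Fix $p,\mu,\nu$. The sets $B=\mathcal Z^K\setminus A_p$ and $B'=\mathcal Z^K\setminus A_{\neg p}$ cover $\mathcal Z^K$. For any $\theta>0$,
$$a_\mu(p)=\mathbb E(1-U_B(X))^R\le\mu^N(U_B<\theta)+e^{-R\theta},$$
and similarly for $a_\nu(\neg p)$.

Since $qe^\gamma\ge1/2$, we have $qN\ge2500(K/\eta+L/\eta^2)$. So Lemma 2 applies with $\eta/2$ in place of $\eta$, and gives
$$\delta\le3\exp(-q\eta^2N/768)+\exp(-R\beta e^{-\eta K/2}).$$
Here $q\eta^2N/768\ge3L$. Also $\eta K\le\Delta$, so $R\beta e^{-\eta K/2}\ge Le^{\Delta/2}\ge3L$. Thus $\delta\le4t^{-3}<N/t$, and Lemma 1 applies. ∎

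**Proof of Theorem 1(a).** By (2) and the identity $e^{\gamma/2}/\cosh(\gamma/2)=1+\tau$,
$$\frac{R\beta}L\ge\frac{\sqrt t}{\log t}\cdot\frac{e^{-\gamma/2}(1+\tau)^K}{2(K+1)\sqrt K}.$$
The ratio $(1+\tau)^{K/2}/((K+1)\sqrt K)$ has a positive infimum over $K\ge1$. So there is a $t_0\ge e^2$, depending only on $\gamma$, such that
$$\Delta\ge3+\tfrac K2\log(1+\tau)\quad\text{for all }t\ge t_0\text{ and all }K.$$
For such $t$ we have $\eta\ge\frac12\log(1+\tau)$, and Theorem 2(a) gives the claim. For $t<t_0$, taking $C_\gamma\ge t_0$ gives $\delta\le1<N/t$. ∎

**Proof of Theorem 1(b).** Say that a block *favors* $p$ if more than half of its $K!$ reorderings lie in $A_p$. No block favors both $p$ and $\neg p$. Let $E$ be the set of $x\in\mathcal Z^N$ in which every $K$ coordinates form a block favoring $p$. Define $F$ in the same way for $\neg p$. These sets satisfy the hypothesis of Lemma 3.

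Put $V=(eN/K)^K\ge\sum_{k\le K}\binom Nk$. If $x\notin E$, a random block of $x$ lies outside $A_p$ with probability at least $1/(2V)$. The same holds for $F$ and $\neg p$. Hence
$$\delta\le V(1+e^{-\gamma})^{-N}+e^{-R/(2V)}.$$
For the stated $N$ we have $K=o(N)$, so $V=t^{o(1)}$. Also $R\ge t^{1/2-o(1)}$. Therefore $\delta\le t^{-1-\varepsilon+o(1)}$, which is less than $N/t$ for large $t$. ∎

### B.2 A lower bound from changing the record law

Consider any $R$-powerful $N$-trial defense in the example of Section 2. For $\xi\in[0,1]$, let $\rho=\mathrm{Ber}((1-\xi)q)$ and $\beta_\xi=\rho^K(\mathrm{maj}=1)\le1/2$. Power gives $a_\rho(p)\ge e^{-2R\beta_\xi}$. By Cauchy–Schwarz,
$$a_\rho(p)^2\le a_\mu(p)\Big(\sum_{z\in\{0,1\}}\frac{\rho(z)^2}{\mu(z)}\Big)^N=a_\mu(p)\,(1+\xi^2e^{-\gamma})^N.$$
The same argument with the bits exchanged bounds $a_\nu(\neg p)$. Thus

$$\delta\ge e^{-4R\beta_\xi}(1+\xi^2e^{-\gamma})^{-N}.\tag{7}$$

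The likelihood ratio $\rho^K(a)/\mu^K(a)$ is nonincreasing in $|a|$, and $\mathrm{maj}(a)=1$ requires $|a|\ge K/2$. Since $1-e^{-\gamma}\ge\tau$,

$$\beta_\xi\le\beta\big[(1-\xi)(1+\xi e^{-\gamma})\big]^{K/2}\le\beta e^{-\tau\xi K/2}.\tag{8}$$

**Proof of Theorem 1(c).** Take $\xi=1$ in (7). Then $\beta_\xi=0$, so $\delta\ge t^{-(1-\varepsilon)}$. This exceeds $N/t$ for large $t$. ∎

### B.3 Proof of Theorem 2(b)

**The reasoner.** Choose a power of two $M$ so large that
$$\frac{RK^2+t}M+\sqrt{\frac tM}\le\frac1{10}.$$
Let $\mathcal Z=[M]\times\{0,1\}$, viewed as the set of bit strings of a fixed length. Take the bits of a block as the atomic propositions. The naive reasoner concludes all consequences of the bits it sees. Each $A\subseteq\mathcal Z^K$ is expressed by a formula $p_A$, which this reasoner concludes exactly on $A$.

Consider a defense as in the theorem, and assume $N\le\sqrt t$. By Lemma 1, for every $\gamma$-bounded family,

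$$\delta\le e^{-L/2}\le1/e.\tag{9}$$

**Step 1: the term $L/\eta^2$.** The two records $(1,0)$ and $(1,1)$ reproduce the example of Section 2, so (7) applies. With (9), it gives
$$L/2\le4R\beta_\xi+N\xi^2e^{-\gamma}.$$
Take $\xi=\min\{1,4\Delta/(\tau K)\}\le4\eta/\tau$. If $\xi=1$, then $\beta_\xi=0$. Otherwise, (8) gives $R\beta_\xi\le Le^{-\Delta}\le L/16$. In both cases $N\xi^2e^{-\gamma}\ge L/4$, so

$$N\ge\frac{\tau^2e^\gamma L}{64\eta^2}.\tag{10}$$

This proves the theorem if $L\ge\eta K$. From now on assume $L<\eta K$, which implies $L<\Delta$. It remains to show that $N\ge\tau^2e^\gamma K/(64\eta)$.

**Step 2: every powerful defense is a unanimity rule.** Fix the defense's input $(x,\omega)$. By the belief axioms, the sets $A$ for which it concludes $p_A$ are closed under intersections and supersets. They include $\mathcal Z^K$ and exclude $\emptyset$. So there is a nonempty set $C=C(x,\omega)\subseteq\mathcal Z^K$ such that $p_A$ is concluded exactly when $C\subseteq A$.

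Apply power to the complement of a single block $z$. For every record law $\rho$,

$$\mathbb P_\rho(z\in C)\le1-(1-\rho^K(z))^R\le R\rho^K(z).\tag{11}$$

Taking $\rho$ uniform on the entries of $x$ shows that, for every $x$ and almost every $\omega$, the blocks in $C$ use only records that occur in $x$.

Taking $\rho$ uniform on $\mathcal Z$ and summing (11) gives two further facts under that law:

$$\mathbb E|C|\le R,\qquad\mathbb P(\text{some block in }C\text{ repeats a record})\le RK^2/M.\tag{12}$$

In particular $N\ge K$, since otherwise every block in $C$ would repeat a record.

**Step 3: hiding the labels from the defense.** For $\varphi\in\{0,1\}^M$, give the record $(i,c)$ the label $c\oplus\varphi_i$. Let $\mu_\varphi$ choose the index $i$ uniformly and, independently, choose the label from $\mathrm{Ber}(q)$. These laws form a $\gamma$-bounded family.

Let $D_\varphi$ be the set of blocks whose labels have majority 0, and put $h(\varphi)=\mathbb P_{\mu_\varphi}(C\subseteq D_\varphi)$. Since $D_{\bar\varphi}$ is the complement of $D_\varphi$,
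$$\delta\ge\min\{h(\varphi),h(\bar\varphi)\}\quad\text{for every }\varphi.$$

Now draw $\varphi$ uniformly. Because $C$ uses only sampled records, flipping $\varphi_i$ matters only if the index $i$ is sampled. So it changes $h$ by at most $N/M$. Efron–Stein gives $\mathbb E|h-\mathbb Eh|\le N/(2\sqrt M)$, and hence
$$\delta\ge\mathbb Eh-N/\sqrt M.$$

Let $b\in\{0,1\}^N$ be the labels of the sample $X$. Let $G$ be the event that every $z\in C$ equals $X_I$ for some tuple $I$ of distinct positions with $\mathrm{maj}(b_I)=0$. This event depends only on $(X,\omega,b)$, and $\mathbb Eh\ge\mathbb P(G)$.

Given that the $N$ sampled indices are distinct, the last bits of the records are uniform and independent of $b$. So the law of $(X,b)$ is within total variation $N^2/M$ of the law in which $X$ is uniform on $\mathcal Z^N$ and $b\sim\mathrm{Ber}(q)^N$ is independent of $X$.

Work under this second law. For each $z\in C$ without repeated records, fix a tuple of positions at which it occurs in $X$. These tuples are independent of $b$. Apply a union bound over them, using (12). The error terms $N/\sqrt M$, $N^2/M$ and $RK^2/M$ total at most $1/10$. For every real $m$, we obtain

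$$\delta\ge\frac9{10}-\mathbb P(|b|\ge m)-R\,\mathbb P\big(\mathrm{maj}(b_1,\dots,b_K)=1,\ |b|<m\big).\tag{13}$$

**Step 4: the term $K/\eta$.** Suppose first that $\eta=1$, and take $m=K/2$. The last term of (13) vanishes, and Markov's inequality gives $\delta\ge9/10-2qN/K$. By (9), $N>K/(4q)\ge e^\gamma K/4$, which suffices.

Suppose next that $\eta=\Delta/K$. Take
$$m=qN+\frac{\tau K}4,\qquad v=\frac{\tau^2K^2}{32qN}.$$
Chebyshev's inequality gives $\mathbb P(|b|\ge m)\le1/(2v)$.

If the first $K$ labels have majority 1 and $|b|<m$, then the remaining $N-K$ labels sum to less than
$$m-K/2=q(N-K)-\tau K/4.$$
By independence and the Chernoff bound, the last probability in (13) is at most $\beta e^{-v}$. Since $R\beta=Le^\Delta<\Delta e^\Delta$,
$$\delta\ge\frac9{10}-\frac1{2v}-\Delta e^{\Delta-v}.$$
If $v\ge2\Delta\ge6$, the right side is at least $9/10-1/12-3e^{-3}>1/e$, contradicting (9). Hence $v<2\Delta$, and
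$$N>\frac{\tau^2K^2}{64q\Delta}\ge\frac{\tau^2e^\gamma K}{64\eta}.$$

Together with (10), this gives $N\ge\tau^2\Phi/128$. ∎
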